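\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Go}{\textsf{go}}
\newcommand{\Stop}{\textsf{stop}}

\title{Sampling from an Exactly Fit Decision-Pretrained Transformer\\ Needs Half an Episode of History for Worst-Case $\sqrt K$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Decision-Pretrained Transformer (DPT) is known to perform posterior sampling when its prompt contains every earlier state-action pair of the current episode. The version used in the original experiments is given none of them. We determine how far this history can be shortened. Our setting is that of the original theory: an exactly fit model, task-independent pretraining queries, and actions sampled from the model. For finite MDPs of fixed size and horizon $H$, suppose that the prompt may hold $w$ earlier pairs, selected by any adaptive or randomized rule. We prove that the best worst-case Bayesian regret over $K$ episodes is
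\[
\widetilde\Theta\big(K^{\max\{1/2,\;1-(w+1)/H\}}\big).
\]
Thus $\lceil H/2\rceil-1$ pairs are necessary and sufficient for $\widetilde O(\sqrt K)$ regret. The bound $\Omega(K^{1-(w+1)/H})$ holds on a $K$-dependent prior where posterior sampling has regret at most $2$. It is matched by a rule that stores the actions the model found surprising, with a constant exponential in the size of the MDP. We also find the exponent of every fixed selection pattern. A sliding window of length $w\le H-2$ has exponent $1-1/(H-w)$, and every pattern that hides a pair and later shows it has linear worst-case regret.
\end{abstract}

\section{Introduction}

Supervised pretraining can produce agents that learn from their context. In the Decision-Pretrained Transformer (DPT) of Lee et al.~\cite{lee}, a model is shown a dataset of interactions with an unknown task and learns to predict the optimal action at a query state. Sampling from these predictions gives an online reinforcement learning (RL) algorithm. Lee et al.\ explain its exploration by proving an equivalence with posterior sampling (PS)~\cite{strens,osband}, and they deduce $\widetilde O(\sqrt K)$ Bayesian regret over $K$ episodes of a finite Markov decision process (MDP).

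The equivalence concerns a modified model, which also receives the \emph{history} of the current episode: the states visited so far and the actions taken there. The model reads these pairs as labels of the optimal policy, so its next action is consistent with its earlier ones. This has a cost, since a pretraining example with $w$ history pairs needs $w+1$ optimal-action labels. The theory in~\cite{lee} uses $w=H-1$, where $H$ is the horizon. The experiments use $w=0$, and the gap is left as an open question.

One might hope that a few well-chosen pairs would be enough. In the usual chain example against history-free sampling~\cite{tutorial,vapor}, remembering the last action repairs the problem completely. We show that this hope fails in general, and we find the exact exponent of regret for each history length. All results below concern an exactly fit model with task-independent pretraining queries, deployed by sampling. Rates are worst-case over priors, with the size of the MDP held fixed.

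\begin{itemize}[leftmargin=1em]
\item \textbf{No selection rule can make a short history sufficient.} For every $K$ there is a prior on which every rule that shows at most $w$ pairs has regret at least $K^{1-(w+1)/H}/(12H)$. The rule may know the prior and may choose its pairs afresh at each step. On the same prior, PS has regret at most $2$.

\item \textbf{Storing surprising actions attains the optimal exponent.} For $w+1\le H/2$, a deterministic rule matches the lower bound up to a logarithmic factor. It uses only the probabilities of the actions that the model has already taken. Half an episode of history is therefore the exact threshold for $\widetilde O(\sqrt K)$ regret.

\item \textbf{For a fixed pattern, the exponent depends on how often it forgets.} If pairs are permanently discarded on $\kappa-1\ge1$ occasions, the exponent is $1-1/\kappa$, whichever pairs are discarded. A sliding window of half an episode has exponent about $1-2/H$, although the same budget permits $1/2$.

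\item \textbf{Some history can be worse than none.} If a fixed pattern hides a pair at one step and shows it at a later step, it has linear regret on a prior with three tasks. Showing every second preceding step is an example.
\end{itemize}

\section{Related Work}

\textbf{Theory of decision pretraining.} Lin et al.~\cite{lin} bound the error of supervised pretraining in terms of model capacity and a distribution ratio. Wang et al.~\cite{wang} and Poddar et al.~\cite{poddar} reduce the mismatch between training and deployment by collecting contexts on-policy. Chen et al.~\cite{chen} test whether trained models behave as posterior samplers in bandits. These works ask how well the model fits its target. In contrast, our lower bounds hold when the fit is perfect.

\textbf{Consistency within an episode.} It is well known that redrawing a posterior sample at every step can make exploration take exponentially many episodes in $H$~\cite{tutorial}. Janz et al.~\cite{janz} prove a related result for factorized value distributions. The closest work is by Tarbouriech et al.~\cite{vapor}. They show that sampling the posterior marginal of the optimal action, which is DPT with $w=0$, needs $\Omega(2^H)$ episodes to cross a chain. Most of our examples use their chain, with new priors that defeat conditioning on part of the history. We know of no earlier regret bounds for $0<w<H-1$. Tarbouriech et al.\ also show that a Markov policy explores efficiently if it conditions on the optimal policy having reached the current state. That is a different prediction target, so our lower bounds are specific to the DPT objective.

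\textbf{Selecting a context.} Strided patterns~\cite{child}, windows that retain initial tokens~\cite{xiao}, and adaptive eviction~\cite{zhang} are common ways to shorten the context of a transformer. They motivate the rules we study. Our optimal rule borrows an idea from the halving algorithm and from sample compression~\cite{littlestone,floyd}: few examples can each remove most of the remaining hypotheses. Its analysis charges regret to information about the optimal policy, following Russo and Van Roy~\cite{russo}. Logarithmic potentials and Hellinger distances appear in such arguments in~\cite{bubeck,foster}. The additional difficulty here is that an episode need not be consistent with any one task.

\section{In-Context Learning Model}\label{sec:model}

\textbf{Decision model.} We consider MDPs with horizon $H\ge2$, a set of $A\ge2$ actions, and $S$ states partitioned into $H$ layers. All tasks share an initial distribution $\rho$. A task $\tau$ specifies transitions $T_\tau$, reward distributions on $[0,1]$ with means $r_\tau$, and a deterministic policy $\pi^\star_\tau$ that is optimal from every state. We call $\pi^\star_\tau(s)$ the \emph{label} of $s$. A task is drawn from a prior and played for $K$ episodes. The Bayesian regret is
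\[
\BR(K)=\E\sum_{k=1}^K\Big(V_\tau(\pi^\star_\tau)-\sum_{h=1}^H r_\tau(s_{k,h},a_{k,h})\Big),
\]
where $V_\tau(\pi)$ is the expected return of $\pi$.

\textbf{Pretrained model.} Let $D$ be the dataset of finished episodes, and let $p(\pi)=\Pr(\pi^\star_\tau=\pi\mid D)$. A policy \emph{agrees} with a set $\xi$ of state-action pairs if $\pi(s)=a$ for all $(s,a)\in\xi$. We write $p(\xi)$ for the total mass of the policies that agree with $\xi$, and $p(\cdot\mid\xi)$ for the corresponding conditional distribution.

\begin{assumption}[Exact fit]\label{asmp}
Whenever $p(\xi)>0$, the model satisfies
\[
M(a\mid s,D,\xi)=p\big(\xi\cup\{(s,a)\}\big)\big/p(\xi).
\]
\end{assumption}

This is the model analyzed in~\cite[Section 6]{lee}. It minimizes the population pretraining loss when query and history states are drawn independently of the task, datasets are collected without privileged knowledge of the task, and all inputs have full support. We make Assumption~\ref{asmp} throughout and use the same prior for pretraining and testing. None of our results depends on the output of $M$ when $p(\xi)=0$.

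\textbf{Testing with a limited history.} Write $y_h=(s_h,a_h)$ for the pairs of the current episode, and $y_G=\{y_i:i\in G\}$.

\begin{definition}[Selection rules]
A \emph{rule with budget $w$} chooses at each step $h$ a set $G_h\subseteq[h-1]$ with $|G_h|\le w$. The agent then samples $a_h\sim M(\cdot\mid s_h,D,y_{G_h})$. The choice may be random and may depend on the prior, on $K$, and on everything observed so far. A \emph{fixed pattern} uses the same sets $G_1,\dots,G_H$ in every episode.
\end{definition}

The budget does not restrict $D$. The pattern $G_h=\emptyset$ is the DPT of the experiments in~\cite{lee}. The pattern $G_h=[h-1]$ is PS, which draws $\pi\sim p$ and follows it for the whole episode~\cite[Theorem 1]{lee}.

\section{Theory}

We first determine what the best rule can achieve and then turn to fixed patterns. Proofs are in Appendix~\ref{app}. Upper bounds are stated for $K\ge2$, with
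\[
L=\log(1+K),\qquad C=27\,H A^{2S}(SA)^H .
\]
The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $L$ and constants that depend on $S,A,H$.

\subsection{Main Results}

\paragraph{A lower bound for every rule.} Our first result limits how far the history in the theory of~\cite{lee} can be shortened.

\begin{theorem}[Short histories]\label{thm:lower}
Let $0\le w\le H-1$ and $K\ge1$. There is a prior on MDPs with two actions, two states per layer, and a unique optimal action at every state, on which every rule with budget $w$ satisfies
\[
\BR(K)\ \ge\ \frac{K^{1-(w+1)/H}}{12H}.
\]
On this prior, PS satisfies $\BR(K)\le2$.
\end{theorem}

The prior hides a rare task, which rewards $H$ consecutive forward moves, among decoys whose labels point forward independently with probability $q\approx K^{-1/H}$. The rare task has mass about $q^{w+1}$. Any $w$ forward moves are then better explained by a decoy, so the model continues forward with probability only about $q$.

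\paragraph{A matching rule.} Algorithm~\ref{alg} divides the episode into two phases. In the first, it must discard $H-2(w+1)$ pairs, and it prefers to discard those that the model predicted with high probability. It then clears the history and stores everything in the second phase.

\begin{algorithm}[ht]
\caption{One episode of DPT with surprise-based selection, for $H\ge2(w+1)$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $b=w+1$, $d=H-2b$, $q=(L/K)^{1/H}$ and $G_1=\emptyset$
\FOR{$h$ in $[H]$}
\STATE Sample $a_h\sim M(\cdot\mid s_h,D,y_{G_h})$ and let $u_h=M(a_h\mid s_h,D,y_{G_h})$
\IF{$h=H-b$}
\STATE Clear the history: $G_{h+1}=\emptyset$
\ELSIF{$h<H-b$, and fewer than $d$ pairs have been skipped, and ($u_h>q$ or $|G_h|=w$)}
\STATE Skip the new pair: $G_{h+1}=G_h$
\ELSE
\STATE Store the new pair: $G_{h+1}=G_h\cup\{h\}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Surprise-based selection]\label{thm:upper}
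Suppose that $\alpha=(w+1)/H\le1/2$. Then Algorithm~\ref{alg} has budget $w$, and for every prior it satisfies $\BR(K)\le C K^{1-\alpha}L^{\alpha}$.
\end{theorem}

Together, the two theorems give the trade-off between history and regret.

\begin{corollary}[Half an episode]\label{cor}
Fix $S,A,H$ with at least two states per layer, and fix $0\le w\le H-1$. Then
\[
\inf_{\text{rules with budget }w}\ \sup_{\text{priors}}\ \BR(K)=\widetilde\Theta\big(K^{\max\{1/2,\;1-(w+1)/H\}}\big).
\]
In particular, worst-case regret $\widetilde O(\sqrt K)$ is attainable if and only if $w\ge\lceil H/2\rceil-1$.
\end{corollary}

\subsection{Fixed Patterns}

Write $N_h=G_h\cup\{h\}$. A fixed pattern is an \emph{eviction pattern} if $G_{h+1}\subseteq N_h$ for all $h<H$, so that a hidden pair never returns. For such a pattern, define
\[
\kappa=1+\big|\{h<H:\ G_{h+1}\ne N_h\}\big|.
\]
The case $\kappa=1$ is PS. The next theorem covers every other fixed pattern.

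\begin{theorem}[Classification]\label{thm:fixed}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item An eviction pattern with $\kappa\ge2$ satisfies $\BR(K)\le CK^{1-1/\kappa}L^{1/\kappa}$ for every prior. There is a prior on $\kappa$ tasks for which $\BR(K)\ge K^{1-1/\kappa}/(16\kappa)$ for all $K$.
\item For every fixed pattern that is not an eviction pattern, there is a prior on three tasks for which $\BR(K)\ge K/24$ for all $K$.
\end{enumerate}
Both priors use two actions and two states per layer, and PS has regret $O(\log K)$ on them. Their tasks may break ties between optimal actions differently. For any given $K$, the ties can be removed at an arbitrarily small loss in the lower bounds.
\end{theorem}

\paragraph{Implications.} Between evictions, $|G_h|$ grows by one at each step. An eviction pattern with budget $w$ therefore has $\kappa\ge\lceil H/(w+1)\rceil$, and clearing the history every $w+1$ steps attains this value. Hence Algorithm~\ref{alg} has a strictly smaller exponent than every fixed pattern with the same budget whenever $H/(w+1)$ exceeds $2$ and is not an integer. Table~\ref{tab} compares several rules.

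\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
History shown to the model & Exponent of $K$ & $H=100$, $w=39$\\
\midrule
Steps $h-2,h-4,\dots,h-2w$ & $1$ & $1$\\
None & $1-1/H$ & $0.990$\\
The last $w$ steps, or the first $w$ steps & $1-1/(H-w)$ & $0.984$\\
Best fixed pattern with budget $w$ & $1-1/\lceil H/(w+1)\rceil$ & $0.667$\\
Best rule with budget $w$ & $1-(w+1)/H$ & $0.600$\\
All earlier steps & $1/2$ & $0.500$\\
\bottomrule
\end{tabular}
\caption{Exponents of worst-case Bayesian regret for $1\le w\le H/2-1$.}\label{tab}
\end{table}

\paragraph{Dependence on the horizon.} The choice of which pairs to evict does not affect the exponent, but it can greatly affect the constant. Our last example shows that the constant in Theorem~\ref{thm:fixed}(a) cannot be polynomial in $S,A,H$, even for $\kappa=2$.

\begin{proposition}[Partial forgetting]\label{prop:partial}
Let $H=2n+2$ with $n\ge1$, and let $G_h=[h-1]$ for $h<H$. There is a prior, with two actions, at most two states per layer, and tied optimal actions, that has the following properties. If $G_H=\{2,4,\dots,2n\}$, then $\BR(K)\ge K/4$ for all $K\le2^n$. If $G_H=\emptyset$, then $\BR(K)\le3/2$ for all $K$.
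\end{proposition}

\section{Discussion}

We studied the gap between the DPT that has a regret guarantee and the DPT that is run in experiments. For an exactly fit model deployed by sampling, the history in the guarantee can be halved without changing the exponent of $K$, and it cannot be shortened further. Below that threshold, each pair is worth exactly $1/H$ in the exponent if it is selected well. Windows and strides use the same budget much less effectively.

\textbf{Limitations and future work.} Our upper and lower bounds differ by a factor of at most $\sqrt{L}$ in their dependence on $K$. The constant $C$ is exponential, and we do not know whether the exponent of Theorem~\ref{thm:upper} can be attained with a polynomial constant. The hard priors rely on ties or very small gaps, so they do not predict performance on a particular benchmark. The lower bounds do not cover task-dependent pretraining queries, learned summaries of the history, or decoding methods other than sampling from $M$. Finally, a pattern describes the information available to the model. An attention mask in a deep network may pass more information than it shows directly.

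\appendix
\section{Additional Theory and Omitted Proofs}\label{app}

Several proofs use the following \emph{chain}. Layer $h$ contains a state $x_h$ and a sink $\bot_h$, and each episode starts at $x_1$. At $x_h$, the action \Go{} leads to $x_{h+1}$ and the action \Stop{} leads to $\bot_{h+1}$. Sinks lead to sinks and have the label \Stop{} in every task. An episode is a \emph{crossing} if it plays \Go{} at all of $x_1,\dots,x_H$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The prior.} Set
\[
q=(6K)^{-1/H},\qquad \varepsilon=q^{w+1}/H,\qquad \eta=1/(100K^2H^2).
\]
With probability $\varepsilon$, the task is \emph{good} and labels every $x_h$ with \Go. Otherwise it is a \emph{decoy}, whose labels at $x_1,\dots,x_H$ are independent and equal \Go{} with probability $q$. At every state, the labeled action pays $1/2$ with probability $\eta$ and $0$ otherwise, and the other action pays $0$. The one exception is that \Go{} at $x_H$ always pays $1$ in the good task.

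In a decoy, every state of layer $h$ has optimal value $(H-h+1)\eta/2$, so the label is the unique optimal action. In the good task the same holds at the sinks, and \Stop{} at any $x_h$ loses exactly $1$.

\paragraph{Any $w$ pairs are uninformative.} Let $I\subseteq[h-1]$ have size $m\le w$. Under the prior,
\begin{equation}\label{eq:step}
\Pr\big(\pi^\star_\tau(x_h)=\Go\ \big|\ \pi^\star_\tau(x_i)=\Go\ \ \forall i\in I\big)
=\frac{\varepsilon+(1-\varepsilon)q^{m+1}}{\varepsilon+(1-\varepsilon)q^{m}}\le q\Big(1+\frac1H\Big),
\end{equation}
because the denominator is at least $q^m$ and $\varepsilon\le q^{m+1}/H$.

Call a dataset \emph{quiet} if it contains no crossing and no nonzero reward. For a quiet dataset of at most $K$ episodes, every task has likelihood in $[\gamma,1]$, where $\gamma=(1-\eta)^{KH}$. Conditioning on such a dataset therefore increases the left side of~\eqref{eq:step} by a factor of at most $1/\gamma$. Note that $\gamma^H\ge1-KH^2\eta\ge0.99$.

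\paragraph{Regret of the rule.} At $x_h$, all earlier pairs have the form $(x_i,\Go)$. If $D$ is quiet, the agent thus plays \Go{} with probability at most $q(1+1/H)/\gamma$, whichever pairs the rule selects. The episode is a crossing with probability at most
\[
\frac{e\,q^H}{\gamma^H}\le\frac{e}{0.99\cdot6K}<\frac{0.46}{K}.
\]
Suppose that the task is good. A reward of $1/2$ appears within $K$ episodes with probability at most $KH\eta\le0.01$. Until such a reward or a crossing occurs, the dataset is quiet. So with probability more than $1/2$, none of the $K$ episodes is a crossing. Each episode that is not a crossing has regret at least $1$, which gives
\[
\BR(K)\ge\frac{\varepsilon K}{2}=\frac{(6K)^{-(w+1)/H}K}{2H}\ge\frac{K^{1-(w+1)/H}}{12H}.
\]

\paragraph{Regret of PS.} In a decoy, any agent has total regret at most $KH\eta/2\le0.01$. Suppose that the task is good. While $D$ is quiet, the good task has posterior mass at least $0.99\varepsilon$, so the expected number of episodes that start with a quiet dataset is at most $1/(0.99\varepsilon)$. The expected number that start after a reward of $1/2$ is at most $K\cdot KH\eta\le0.01$. Every other episode comes after a crossing, which identifies the task, and so has no regret. An episode has regret at most $1.01$. Hence
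\[
\BR(K)\le0.01+1.01\,\varepsilon\Big(\frac1{0.99\varepsilon}+0.01\Big)\le2.\tag*{$\square$}
\]

\subsection{A Regret Bound for Eviction Rules}

An \emph{eviction rule} chooses $G_{h+1}\subseteq N_h=G_h\cup\{h\}$ as a deterministic function of $D$ and $y_1,\dots,y_h$. Eviction patterns and Algorithm~\ref{alg} are both of this form. Fix $D$. For a path $y=(y_1,\dots,y_h)$, define
\[
u_i=\frac{p(y_{N_i})}{p(y_{G_i})},\qquad c(y)=\prod_{i\le h}u_i,\qquad v(y)=\min_{i\le h}\,p(y_{N_i}).
\]
We set $c(y)=v(y)=0$ as soon as some $p(y_{N_i})$ vanishes, and $c(\emptyset)=1$. In task $\tau$, the episode begins with $y$ with probability $c(y)T_\tau(y)$, where $T_\tau(y)=\rho(s_1)\prod_{i<h}T_\tau(s_{i+1}\mid y_i)$.

\begin{lemma}\label{lem:dom}
For an eviction rule and a path $y$ of length $h$, we have $c(y)\le p(y_{N_h})\le p(y_{G_{h+1}})$. In particular, the rule never conditions on a set of mass zero.
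\end{lemma}

\begin{proof}
The second inequality holds because $G_{h+1}\subseteq N_h$. For the first, induction gives $c(y_{1:h-1})\le p(y_{G_h})$. Multiplying by $u_h$ gives $c(y)\le p(y_{N_h})$.
\end{proof}

Let $p_k$ and $\E_k$ denote the posterior and the conditional expectation at the start of episode $k$. For a policy $\pi$ with $p_k(\pi)>0$, define
\[
\ell_k(\pi)=\frac{p_{k+1}(\pi)}{p_k(\pi)},\qquad \delta_k(\pi)=\Big(\E_k\big(\sqrt{\ell_k(\pi)}-1\big)^2\Big)^{1/2}.
\]
The next lemma bounds how much can be learned about $\pi$ while it remains plausible.

\begin{lemma}\label{lem:info}
For every $\pi$ and $\theta>0$,
\[
\E\sum_{k=1}^K\mathbf 1\{p_k(\pi)\ge\theta\}\,\delta_k(\pi)\le4\sqrt{K\log(1+1/\theta)}.
\]
\end{lemma}

\begin{proof}
We omit $\pi$ from the notation. Since $p_k$ is a martingale, $\Phi_k=\log(p_k+\theta)$ is a supermartingale. Suppose that $p_k\ge\theta$, and put $t=p_k/(p_k+\theta)\ge1/2$ and $Y=1+t(\ell_k-1)$. Then $\E_kY=1$. Using $-\log Y\ge2(1-\sqrt Y)$,
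\[
\Phi_k-\E_k\Phi_{k+1}=-\E_k\log Y\ge2-2\E_k\sqrt Y=\E_k(\sqrt Y-1)^2.
\]
Since $Y\le\max\{1,\ell_k\}$,
\[
|\sqrt Y-1|=t\,|\sqrt{\ell_k}-1|\,\frac{\sqrt{\ell_k}+1}{\sqrt Y+1}\ge\frac14|\sqrt{\ell_k}-1|.
\]
Thus $\Phi_k-\E_k\Phi_{k+1}\ge\mathbf 1\{p_k\ge\theta\}\,\delta_k^2/16$ in all cases. The values of $\Phi_k$ lie in an interval of length $\log(1+1/\theta)$. Summing over $k$ and applying the Cauchy--Schwarz inequality proves the claim.
\end{proof}

We can now reduce a regret bound to an inequality about single paths.

\begin{proposition}\label{prop:general}
Let $0<\alpha\le1/2$ and $K\ge2$, and put $\theta=(L/K)^\alpha$ and $\lambda=\theta^{1/\alpha-2}$. Suppose that an eviction rule satisfies, for every dataset and every path $z$ of length $H$,
\begin{equation}\label{eq:cover}
v(z)\ge\theta\quad\Longrightarrow\quad c(z)\ge\lambda\,v(z)^2.
\end{equation}
Then $\BR(K)\le CK^{1-\alpha}L^\alpha$.
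\end{proposition}

\begin{proof}
Fix an episode $k$ and write $p=p_k$. For a path $y$ of length $h<H$ and a deterministic policy $\sigma$, let $Z(y,\sigma)$ be the set of paths of length $H$ that begin with $y$ and agree with $\sigma$ after step $h$. Define
\[
f_{y,\sigma}(\tau)=\frac1H\sum_{z\in Z(y,\sigma)}T_\tau(z)\sum_{i>h}r_\tau(z_i).
\]
This is $T_\tau(y)/H$ times the expected remaining return of $\sigma$ after $y$, where $T_\tau(\emptyset)=1$. It lies in $[0,1]$ and is maximized over $\sigma$ by $\pi^\star_\tau$. For $p(\pi')>0$, let
\[
\Delta(y,\sigma,\pi')=\big|\E_k[f_{y,\sigma}]-\E_k[f_{y,\sigma}\mid\pi^\star_\tau=\pi']\big|\in[0,1].
\]

\emph{Step 1: decomposing the regret.} For $0\le h\le H$, let $J_h(\tau)$ be the expected return of the agent that runs the rule for $h$ steps, draws $\pi\sim p(\cdot\mid y_{N_h})$, and follows $\pi$ to the end. Here $N_0=\emptyset$. Then $J_H$ is the expected return of the rule itself.

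The value $J_{h+1}$ is also obtained by running the rule for only $h$ steps and then following $\pi'\sim p(\cdot\mid y_{G_{h+1}})$. Indeed, $\pi'(s_{h+1})$ has the law of the rule's next action, and given this action, $\pi'$ has law $p(\cdot\mid y_{N_{h+1}})$. It follows that $J_0=J_1$ and that, for $1\le h<H$,
\[
J_h-J_{h+1}=H\sum_{y,\pi,\pi'}W(y,\pi,\pi')\,(f_{y,\pi}-f_{y,\pi'}),
\]
where $y$ ranges over paths of length $h$ with $c(y)>0$, and
\[
W(y,\pi,\pi')=c(y)\,p(\pi\mid y_{N_h})\,p(\pi'\mid y_{G_{h+1}}).
\]
The weights $W$ are determined by $D$. On the event $\pi^\star_\tau=\pi'$ we have $f_{y,\pi}\le f_{y,\pi'}$, so
\[
\E_k[f_{y,\pi}-f_{y,\pi'}]\le\Delta(y,\pi,\pi')+\Delta(y,\pi',\pi').
\]
For the remaining difference, conditioning on the optimal policy gives
\[
\E_k[V_\tau(\pi^\star_\tau)-J_0]\le H\sum_\pi p(\pi)\,\Delta(\emptyset,\pi,\pi).
\]
The expected regret of the episode is therefore at most $H$ times a sum of terms $W\Delta(y,\sigma,\pi')$. These terms are indexed by a set that does not depend on $k$ or $D$ and has size at most $n=3A^{2S}(SA)^H$. Every term with $W>0$ and $y$ of length $h$ satisfies
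\begin{equation}\label{eq:terms}
\sigma\text{ agrees with }y_{G_{h+1}},\qquad W\le\min\{c(y),\,p(\sigma),\,p(\pi')\}.
\end{equation}
For $h=0$ this is immediate. For $h\ge1$, both $\pi$ and $\pi'$ agree with $y_{G_{h+1}}$. Lemma~\ref{lem:dom} gives $W\le c(y)p(\pi)/p(y_{N_h})\le p(\pi)$, and in the same way $W\le p(\pi')$.

\emph{Step 2: the rule tests every term of large weight.} Consider a term with $W\ge\theta$, and let $z\in Z(y,\sigma)$. For $i\le h$, Lemma~\ref{lem:dom} gives $p(z_{N_i})\ge c(y_{1:i})\ge c(y)\ge W$. For $i>h$, we have $N_i\subseteq G_{h+1}\cup\{h+1,\dots,i\}$, because hidden pairs never return. Then $\sigma$ agrees with $z_{N_i}$, and $p(z_{N_i})\ge p(\sigma)\ge W$. Thus $v(z)\ge W$, and~\eqref{eq:cover} gives $c(z)\ge\lambda W^2$.

Now let $z$ denote the observed path of episode $k$, and let $R$ be the sum of its observed rewards after step $h$. Define
\[
X=\frac{\lambda W^2}{c(z)}\cdot\frac RH\quad\text{if }z\in Z(y,\sigma),\qquad X=0\quad\text{otherwise}.
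\]
Then $X\in[0,1]$ and $\E_k[X\mid\tau]=\lambda W^2f_{y,\sigma}(\tau)$. By Bayes' rule, $\E_k[X\mid\pi^\star_\tau=\pi']=\E_k[\ell_k(\pi')X]$. The triangle inequality in $L^2$ and the bound $X\le1$ give
\[
\delta_k(\pi')\ge\Big|\sqrt{\E_k[\ell_k(\pi')X]}-\sqrt{\E_k[X]}\Big|\ge\frac{\sqrt\lambda\,W}{2}\,\Delta(y,\sigma,\pi').
\]
The last step uses $|\sqrt a-\sqrt{a'}|\ge|a-a'|/2$ for $a,a'\in[0,1]$.

\emph{Step 3: summing over episodes.} A term with $W<\theta$ is at most $\theta$. A term with $W\ge\theta$ has $p_k(\pi')\ge\theta$ by~\eqref{eq:terms}. Every term therefore satisfies
\[
W\Delta(y,\sigma,\pi')\le\theta+2\lambda^{-1/2}\,\mathbf 1\{p_k(\pi')\ge\theta\}\,\delta_k(\pi').
\]
Since $\theta\ge1/K$, Lemma~\ref{lem:info} yields $\BR(K)\le Hn\big(\theta K+8\sqrt{KL/\lambda}\big)$. Finally, $\lambda=L/(K\theta^2)$, so the right side equals $9Hn\,\theta K=CK^{1-\alpha}L^\alpha$.
\end{proof}

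\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Budget.} Before clearing the history, the algorithm makes $H-b-1=d+w$ decisions to skip or store. If $|G_h|=w$ at one of these steps, then $h-1-w<d$ pairs have been skipped so far, so the new pair is skipped. Hence $|G_h|\le w$ for all $h\le H-b$. Only $b$ steps remain after the history is cleared, so $|G_h|\le b-1=w$ at those steps too.

\paragraph{Regret.} In Proposition~\ref{prop:general} with $\alpha=b/H$, we have $\theta=q^b$ and $\lambda=q^d$. Let $z$ be a path of length $H$ with $v(z)\ge q^b$. We divide the factors of $c(z)$ into three groups.

The factors $u_h$ of the steps stored in the first phase, together with $u_{H-b}$, telescope to $p(z_{N_{H-b}})\ge v(z)$. The factors of the last $b$ steps telescope to $p(z_{N_H})\ge v(z)$.

It remains to consider the skipped steps, of which there are at most $d$. We claim that each has $u_h\ge q$. This is clear if the step was skipped because $u_h>q$. Otherwise $|G_h|=w$. Fewer than $d$ pairs had been skipped before step $h$, so each $i\in G_h$ was stored because $u_i\le q$. Therefore $p(z_{G_h})=\prod_{i\in G_h}u_i\le q^w$, and
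\[
u_h=\frac{p(z_{N_h})}{p(z_{G_h})}\ge\frac{q^{w+1}}{q^w}=q.
\]
Since $q\le1$, we conclude that $c(z)\ge q^d\,v(z)^2$. This is~\eqref{eq:cover}, and Proposition~\ref{prop:general} completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fixed}}

For an eviction pattern, let $h_1<\dots<h_{\kappa-1}$ be the steps $h<H$ with $G_{h+1}\ne N_h$. Put $h_0=0$ and $h_\kappa=H$.

\paragraph{Upper bound in (a).} The factors $u_h$ telescope between evictions. If $v(z)\ge\theta$, then
\[
c(z)=\prod_{j=1}^\kappa\frac{p(z_{N_{h_j}})}{p(z_{G_{h_{j-1}+1}})}\ge v(z)^\kappa\ge\theta^{\kappa-2}v(z)^2.
\]
So Proposition~\ref{prop:general} applies with $\alpha=1/\kappa$.

\paragraph{Lower bound in (a).} We have $N_{h_1}=[h_1]$. Choose $i\in[h_1]\setminus G_{h_1+1}$. In the chain, let \Stop{} at $x_h$ pay $1/2$ for $h\le i$ and $1/4$ for $h>i$. All other rewards are zero, except for \Go{} at $x_H$. The prior is uniform on the following $\kappa$ tasks.
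\begin{itemize}[leftmargin=1.5em]
\item In the good task, \Go{} at $x_H$ pays $\Ber(3/4)$, and every $x_h$ has the label \Go.
\item In decoy $j\in\{2,\dots,\kappa\}$, it pays $\Ber(1/4)$, and $x_h$ has the label \Go{} exactly when $h\in G_{h_j}$.
\end{itemize}
In a decoy, both actions are optimal at every $x_h$ with $h\ne i$, while \Go{} at $x_i$ loses $1/4$. Since $i$ never returns to the history, every decoy labels $x_i$ with \Stop. All labels are therefore optimal.

The decoys always have equal posterior masses. Let $\omega_k$ be the ratio of the mass of the good task to that of one decoy at the start of episode $k$. The good task has mass $g_k=\omega_k/(\omega_k+\kappa-1)\le\omega_k$. We have $\omega_1=1$, and $\omega_k$ changes only after a crossing, when it is multiplied by $3$ or $1/3$.

The full history is visible up to step $i$, so the agent plays \Go{} at $x_1,\dots,x_i$ with probability exactly $g_k$. In a decoy, the expected regret of the episode is thus $g_k/4$.

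We next bound the probability of a crossing. Fix $j\ge2$. No decoy has the label \Go{} at all steps of $N_{h_j}$. Indeed, a decoy $l\le j$ fails at step $h_j$, and a decoy $l>j$ fails at a step that is evicted just after $h_j$. On the other hand, decoy $j$ has the label \Go{} at all steps of $G_{h_j}$. At $x_{h_j}$, the model therefore plays \Go{} with probability at most $\omega_k$. Hence a crossing has probability at most $g_k\omega_k^{\kappa-1}\le\omega_k^\kappa$.

Take expectations with a decoy as the true task. Then
\[
\E[\omega_{k+1}^{-\kappa}]-\E[\omega_k^{-\kappa}]\le\E\big[\omega_k^{\kappa}\,(3^\kappa-1)\,\omega_k^{-\kappa}\big]=3^\kappa-1.
\]
So $\E[\omega_k^{-\kappa}]\le3^\kappa k$. Two applications of Jensen's inequality give $\E[1/\omega_k]\le3k^{1/\kappa}$ and
\[
\E[g_k]\ge\frac1{1+(\kappa-1)\E[1/\omega_k]}\ge\frac{k^{-1/\kappa}}{4(\kappa-1)}.
\]
The decoys have prior mass $(\kappa-1)/\kappa$. Summing $\E[g_k]/4$ over $k$ gives $\BR(K)\ge K^{1-1/\kappa}/(16\kappa)$.

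\paragraph{Lower bound in (b).} Since the pattern is not an eviction pattern, there are $i<j<H$ with $i\notin G_j$ and $i\in G_{j+1}$. In the chain, let \Stop{} pay $1/2$ at $x_i$ and at $x_j$. The prior is uniform on three tasks.
\begin{center}
\begin{tabular}{cccccc}
\toprule
&\multicolumn{3}{c}{Label}&\multicolumn{2}{c}{Reward at $x_{j+1}$}\\
Task&$x_i$&$x_j$&$x_{j+1}$&\Go&\Stop\\
\midrule
$\tau_1$&\Stop&\Go&\Go&$1/2$&$\Ber(1/4)$\\
$\tau_2$&\Go&\Stop&\Stop&$0$&$\Ber(1/4)$\\
$\tau_3$&\Go&\Go&\Stop&$0$&$\Ber(1/2)$\\
\bottomrule
\end{tabular}
\end{center}
All other rewards are zero. In every task, the remaining $x_h$ have the label \Go{} if $h<j$ and \Stop{} if $h>j+1$. Backward induction shows that all labels are optimal and that each task has optimal value $1/2$.

At $x_{j+1}$ the model sees the pair $(x_i,\Go)$. This excludes $\tau_1$, so the model plays \Stop. The only action that distinguishes $\tau_1$ from $\tau_2$ is therefore never played. These two tasks keep equal posterior masses, and all three masses stay positive. Every path that the agent takes agrees with one of the tasks, so the model never conditions on a set of mass zero.

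At $x_i$ and at $x_j$, the visible pairs agree with all three tasks. At $x_i$ only $\tau_1$ says \Stop, and at $x_j$ only $\tau_2$ does. Each of them has mass at most $1/2$. The agent thus reaches $x_{j+1}$ with probability at least $1/4$, and it then loses $1/4$ in $\tau_1$ and in $\tau_2$. Hence $\BR(K)\ge\frac23\cdot\frac K{16}=K/24$.

\paragraph{Regret of PS.} In (a), PS loses $1/4$ if exactly one of the true task and the sampled task is good, and it loses nothing otherwise. The two cases are equally likely. Its regret is therefore at most $\frac12\E[U]$, where $U$ is the number of crossings when the true task is a decoy. Draw the rewards of successive crossings in advance, and let $\omega^{(m)}$ be the ratio after $m$ of them. Then $\E\sqrt{\omega^{(m)}}=\beta^m$ with $\beta=\sqrt3/2$. After $m$ crossings, each episode makes the next one with probability at most $\omega^{(m)}$. So
\[
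\Pr(U>m)\le\E\min\{1,K\omega^{(m)}\}\le\min\{1,\sqrt K\beta^m\},
\]
and $\E[U]=O(\log K)$.

In (b), PS has regret only when it samples $\tau_3$ and the true task is $\tau_1$ or $\tau_2$. Its posterior changes only when it samples $\tau_3$. The same argument applies to the ratio of the mass of $\tau_3$ to that of the true task, with $\beta=\sqrt{1/8}+\sqrt{3/8}<1$.

\paragraph{Removing ties.} Fix $K$. In each task, replace each reward independently with probability $\eta>0$ by $\mathbf 1\{a=\pi^\star_\tau(s)\}$. The label becomes the unique optimal action at every state. The Bayesian regret is a finite sum, over tasks and records of $K$ episodes, of their joint probability times the sum of the optimality gaps along the record. The gaps are nonnegative and continuous in $\eta$. If a task and a record have positive probability at $\eta=0$, then so does every event on which the model conditions along that record. Their joint probability is then continuous at $\eta=0$. Hence the lower limit of $\BR(K)$ as $\eta\to0$ is at least its value at $\eta=0$.\hfill$\square$

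\subsection{Proof of Corollary~\ref{cor}}

If $w+1\le H/2$, the upper bound is Theorem~\ref{thm:upper}. Otherwise, use the pattern that clears the history once, after step $\lceil H/2\rceil$. It has budget $\lceil H/2\rceil-1\le w$ and $\kappa=2$, so Theorem~\ref{thm:fixed}(a) gives regret $\widetilde O(\sqrt K)$.

The lower bound of Theorem~\ref{thm:lower} extends to larger spaces by adding unreachable states and copies of \Stop{} that are never labels. It remains to recall the standard $\sqrt K$ lower bound, which holds for every agent. Let $\varepsilon=1/(8\sqrt K)$. At the first step, let \Go{} pay $\Ber(1/2\pm\varepsilon)$ with a uniformly random sign, and let every other action pay $1/2$. All later rewards are zero. The Kullback--Leibler divergence between the two laws of the observations is at most $4K\varepsilon^2/(1/4-\varepsilon^2)<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each episode therefore starts with a suboptimal action with probability at least $1/4$, and $\BR(K)\ge\varepsilon K/4=\sqrt K/32$.\hfill$\square$

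\subsection{Proof of Proposition~\ref{prop:partial}}

The actions are $0$ and $1$. For $i\in[n+1]$, layer $2i-1$ contains one state $x_i$, and layer $2i$ contains the states $x_{i,0}$ and $x_{i,1}$. Action $a$ at $x_i$ leads to $x_{i,a}$. For $i\le n$, both actions at $x_{i,a}$ lead to $x_{i+1}$.

For each $\zeta\in\{0,1\}^n$ there is a good task of prior mass $2^{-n-1}$. With $\zeta_{n+1}=1$, it gives the label $\zeta_i$ to each of $x_i$, $x_{i,0}$ and $x_{i,1}$. Its only nonzero reward is $1$, for action $1$ at $x_{n+1,1}$. The remaining mass $1/2$ belongs to a decoy with no rewards. For $i\le n$, the decoy gives the label $a$ to $x_{i,a}$. All its other labels are $0$. The posterior equals the prior until action $1$ is tried at $x_{n+1,1}$.

Under either pattern, the first $H-1$ steps have the law of following one posterior sample. They reach $x_{n+1,1}$ exactly when that sample is a good task $\zeta$.

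If $G_H=\{2,4,\dots,2n\}$, the model then sees the pairs $(x_{i,\zeta_i},\zeta_i)$ for $i\le n$. These agree with task $\zeta$, with the decoy, and with no other task. Until the first try, it therefore plays action $1$ with probability at most $2^{-n}$, so an episode makes a try with probability at most $2^{-n-1}$. For $K\le2^n$, no episode makes a try with probability at least $1/2$. The true task is good with probability $1/2$, so $\BR(K)\ge K/4$.

If $G_H=\emptyset$, each episode makes a try with probability $1/4$ until the first one occurs. The expected number of earlier episodes is $3$. In a good task, the first try eliminates the decoy, and every later episode earns $1$. The decoy causes no regret. Hence $\BR(K)\le3/2$.\hfill$\square$

\end{document}
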